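\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}
\newcommand{\init}[1]{\texttt{Init[#1]}}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Risk}{\mathcal R}
\newcommand{\D}{\mathcal D}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}

\title{The Impact of Initialization on LoRA Sample Complexity:\\
An Exponential Separation and the Need for Internal Instability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Low Rank Adaptation (LoRA) starts from $BA=0$, with either $A$ random (\init{A}) or $B$ random (\init{B}). Hayou, Ghosh and Yu showed that \init{A} tolerates larger learning rates at the price of an ``internal instability'' of the features $Az$. They left open whether the choice affects generalization. We prove that it can change the sample complexity exponentially. Consider a wide leaky ReLU version of their teacher-student network, with input dimension $d$, and let Adam train both rank-$r$ factors with a common learning rate. With \init{A}, a stable nonincreasing schedule learns a whole nonparametric class of tasks to error $\varepsilon$ from $\mathrm{poly}(1/\varepsilon)$ examples, at every rank and in every dimension. With \init{B}, every such schedule needs $\exp(\Omega(\min\{d,(r\varepsilon)^{-2/3}\}))$ examples merely to shift the output by a constant, for any width-independent number of steps. The instability is the source of the advantage. For any linearized pretrained network, at finite width and for any gradient-based optimizer, we prove a lower bound on the product of the test loss and the growth of the internal features.
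\end{abstract}

\section{Introduction}
Large models are pretrained once and then finetuned for many tasks. Much of the value of this practice is statistical: a task that is close to the pretrained model should be learnable from few examples.

A common way to finetune is Low Rank Adaptation (LoRA) \cite{hu}, which freezes a weight matrix and trains an additive correction $BA$ of low rank, usually with Adam \cite{adam}. One factor starts at zero and the other is random. The two possible choices give the same initial function and the same set of trainable models.

Hayou, Ghosh and Yu \cite{hgy} found that the two choices nevertheless behave differently at large width $n$. A random $A$ permits larger learning rates and tends to perform better, but the features $Az$ then grow with $n$. They regard this internal instability as a defect that competes with feature learning. They also point out that their theory, which tracks the size of feature updates, says nothing about generalization. This leaves two questions. Does the initialization change how much data LoRA needs? Would LoRA generalize better without the instability?

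\paragraph{Related Work.}
The scaling analysis of \cite{hgy,loraplus} has been extended to growing rank \cite{mua} and to nonzero initializations \cite{beyond}. Generalization bounds for LoRA are known when one factor is frozen \cite{zhu,kratsios} and for regularized solutions in the linearized regime \cite{jang}. To our knowledge, no earlier result separates the sample complexities of the two initializations when both factors are trained.

Outside LoRA, the scale of the initialization is known to govern generalization \cite{chizat,woodworth}. The closest precedent for our lower bounds is that the random initial function of a network in the kernel regime biases the trained predictor \cite{zhang}. Chen, Li and Lin \cite{cll} showed that this causes a curse of dimensionality for gradient flow. That effect disappears if the initial function is made zero. In LoRA the initial correction is already zero, and the randomness returns through the product of the factors. Our upper bound borrows the device of one large first step from work on feature learning \cite{ba,damian}.

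\paragraph{LoRA Variations.}
LoRA$+$ \cite{loraplus} uses two learning rates and keeps $Az$ of order one. LoRA-FA \cite{lorafa} freezes $A$. Stable-LoRA \cite{stable} shrinks $A$ early in training. Liao and Yu \cite{liao} identify $B_tA_0z$ as initialization noise, estimate its size, and reduce the variance of $A_0$ to suppress it. Our first theorem shows that part of this noise cannot be cancelled by any gradient-based optimizer, and quantifies its cost in test loss.

\paragraph{Contributions.}
We prove the following results, summarized in Table \ref{tab}.
\begin{enumerate}
\item In any linearized network, a small test loss requires the internal features to grow far beyond their initial size, unless the training features nearly span the test features (Theorem \ref{thm:trade}).
\item In a nonlinear network, Adam with \init{A} and learning rates $\Theta(n^{-3/4})$ has polynomial, dimension-free sample complexity. The features $Az$ grow like $n^{1/4}$ (Theorem \ref{thm:A}).
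\item In the same network, \init{B} suffers from the curse of dimensionality, however simple the task (Theorem \ref{thm:B}). This holds even when it fits the training data (Proposition \ref{prop:fit}).
\item \init{A} suffers from the same curse if the growth of $Az$ is held bounded (Proposition \ref{prop:stableA}).
\end{enumerate}

\begin{table}[h]
\centering
\begin{tabular}{lll}
\hline
Scheme & Learning rates & Test loss as $n\to\infty$\\
\hline
\init{B} & $O(n^{-1})$ & $\ge c\,r^{-1}N^{-3/(d-1)}(\log 32N)^{-3/2}$\\
\init{A}, growth $\le\Gamma$ & $\eta^A=O(n^{-1})$, $\eta^B=O(n^{-1/2})$ & $\ge c\,(r\Gamma)^{-1}N^{-3/(d-1)}(\log 32N)^{-3/2}$\\
\init{A}, internally unstable & $\Theta(n^{-3/4})$ & $\le CN^{-1/4}$\\
\hline
\end{tabular}
\caption{Learning to shift the output by $1$ from $N$ examples in dimension $d$. The last row is for Adam with $\beta_1=\beta_2$. Other values change the exponent $1/4$, which stays independent of $d$.}
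\label{tab}
\end{table}

\section{Setup and Definitions}
Let $f_0$ be a pretrained network with scalar output. A LoRA layer replaces a frozen matrix $W\in\R^{n\times n}$ by $W+BA$, with $B\in\R^{n\times r}$ and $A\in\R^{r\times n}$. We write $D_t(x)$ for the change in the network output after $t$ finetuning steps.

A \emph{task} is a fixed function $y\in L^2$, nonzero almost everywhere, that gives the desired change. The data are $N$ i.i.d.\ inputs $x_i$ with labels $f_0(x_i)+y_i$, where $y_i=y(x_i)$. Step $t$ uses a prescribed nonempty batch $S_t\subseteq[N]$ and the loss $\frac1{2|S_t|}\sum_{i\in S_t}(D(x_i)-y_i)^2$. The test loss after $T$ steps is
\[
\Risk=\E_x\,(D_T(x)-y(x))^2 .
\]

At step $t$, Adam moves a parameter with gradient history $g_1,\dots,g_t$ by $-\eta_tU_t$, where
\[
U_t(g_1,\dots,g_t)=\frac{\sum_{s\le t}p_{t,s}(\beta_1)g_s}{\big(\sum_{s\le t}p_{t,s}(\beta_2)g_s^2\big)^{1/2}},
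\qquad p_{t,s}(\beta)=\frac{(1-\beta)\beta^{t-s}}{1-\beta^t},
\]
and $0/0=0$. We omit the small constant in the denominator, so that updates have entries of order one as in \cite{hgy}. We assume $\beta_1\ge0$ and $\beta_1^2<\beta_2<1$. By Cauchy--Schwarz, $\Lambda:=\sup_{t,g}|U_t|$ is finite. It is at least $1$, and it equals $1$ if $\beta_1=\beta_2$. The two factors share the learning rate $\eta_t$ unless we write $\eta^A_t$ and $\eta^B_t$.

\paragraph{Notation.}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ for entrywise norms, and $\|y\|^2=\E\,y(x)^2$. Constants $c>0$ are absolute, and constants $C$ depend only on $\beta_1,\beta_2$. As in \cite{hgy}, asymptotic notation refers to $n\to\infty$ with $d,r,N,T$ fixed. The symbols $O_P$ and $o_P$ denote bounds in probability.

\subsection{Initialization of LoRA Adapters}
\begin{itemize}
\item \init{A}: $B_0=0$, and $A_0$ has i.i.d.\ $\mathcal N(0,1/n)$ entries.
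\item \init{B}: $A_0=0$, and $B_0$ has i.i.d.\ $\mathcal N(0,1/r)$ entries.
\end{itemize}

\subsection{LoRA Features}
In the pretrained network, let $z(x)$ be the input of a LoRA layer, and let $J(x)$ be the gradient of $f_0(x)$ with respect to the output of that layer. The LoRA features are $Z_A=Az$ and $Z_B=BAz$. Following \cite{hgy}, a run is \emph{stable} if $|Z_B^t(x_i)|/\sqrt n=O_P(1)$ for all $i$ and $t$. It is \emph{internally unstable} if $Z_A$ diverges with $n$.

\begin{defn}[Growth and novelty]
The internal feature of a layer is $I^t(x)=A_tz(x)$ with \init{A}, and $I^t(x)=B_t^\top J(x)$ with \init{B}. Put $v=z$ in the first case and $v=J$ in the second. The growth and the novelty at $x$ are
\[
\Gamma(x)=\frac{\E|I^T(x)|^2}{\E|I^0(x)|^2},\qquad
\nu(x)=\frac{\dist^2\big(v(x),\spn\{v(x_1),\dots,v(x_N)\}\big)}{|v(x)|^2}.
\]
\end{defn}

Multiplying $(A_0,\eta^A)$ by a constant and dividing $(B_0,\eta^B)$ by the same constant leaves the Adam trajectory of $BA$ unchanged (see e.g.\ \cite{schulman}). Unlike the raw size of $Z_A$, the growth is invariant under this rescaling.

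\section{LoRA Generalization in the Large Width Limit}
All proofs are in Appendix \ref{app}.

\subsection{Simplified Setting}
\paragraph{Linearized networks.}
Theorem \ref{thm:trade} concerns an arbitrary pretrained network with $L$ LoRA layers, each applied once per input. We use the standard linearized model of finetuning \cite{malladi,jang}, which is still bilinear in the factors:
\begin{equation}\label{eq:lin}
D(x)=\sum_{l=1}^LJ_l(x)^\top B_lA_l\,z_l(x).
\end{equation}

\paragraph{A nonlinear network.}
The other results concern the network of \cite[Section 3.7]{hgy}, trained without any linearization:
\begin{equation}\label{eq:net}
z(x)=\phi(W_{in}x),\qquad h(x)=W_{in}x+W_hz(x),\qquad
f(x)=n^{-1/2}\,w^\top\phi\big(h(x)+BAz(x)\big).
\end{equation}
The frozen weights are independent. The entries of $W_{in}\in\R^{n\times d}$ and $w\in\R^n$ are $\mathcal N(0,1)$, and those of $W_h$ are $\mathcal N(0,1/n)$. We take inputs uniform on the unit sphere of $\R^d$, with $d\ge2$. We replace ReLU by $\phi(u)=\max(u,\kappa u)$, with any slope $\kappa\in(0,1/2]$. In this model, expectations are over the frozen weights, the initialization and the data.

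For the lower bounds, fix $\tau\in(0,1]$ such that $p:=\Prob(|y(x)|\ge\tau)>0$, and set
\begin{equation}\label{eq:m}
\tilde N=32N/p^2,\qquad m=\big\lceil2\tilde N^{2/(d-1)}\log\tilde N\big\rceil .
\end{equation}
The number $m$ is a polynomial degree that $N$ examples cannot resolve. It is at most $16\log\tilde N$ as long as $\tilde N\le e^{d-1}$.

\subsection{Internal Stability and Generalization}
Call an optimizer \emph{gradient-based} if its increments are functions of the data, of independent randomness, and of the outputs and per-example gradients observed so far at the training inputs. This includes SGD, Adam, LoRA$+$ and LoRA-FA, with any schedule and without weight decay.

\begin{thm}\label{thm:trade}
Consider \eqref{eq:lin} with any pretrained network, width and training set. Initialize each layer independently with \init{A} or \init{B}, and run any gradient-based optimizer for any number of steps. At every $x$ where all novelties are positive,
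\[
\E\,(D_T(x)-y(x))^2\ \ge\ \frac{y(x)^2}{r\sum_{l=1}^L\Gamma_l(x)/\nu_l(x)} .
\]
In particular, if $L=1$, $|y|\ge\tau$ and $\Gamma(x)\le\Gamma$ everywhere, then
\[
\Gamma\cdot\E\,\Risk\ \ge\ \frac{\tau^2}{r}\sum_{j>N}\lambda_j,
\]
where $\lambda_1\ge\lambda_2\ge\cdots$ are the eigenvalues of $\E_x[vv^\top/|v|^2]$.
\end{thm}

The optimizer sees the random factor only along the training features. At a new input, the unseen part of that factor injects noise, and this noise passes through the same learned factor as the signal. The noise becomes negligible only if the learned part of the internal feature outgrows it.

Adam limits how fast this can happen. Since its updates are bounded by $\Lambda$,
\[
\Gamma\le\Big(1+\Lambda n\sum_t\eta^A_t\Big)^2\ \text{ with \init{A}},\qquad
\Gamma\le\Big(1+\Lambda\sqrt{rn}\sum_t\eta^B_t\Big)^2\ \text{ with \init{B}}.
\]
The stable learning rates found in \cite{hgy} are $O(n^{-1/2})$ and $O(n^{-1})$ respectively. They leave room for unbounded growth with \init{A} and none with \init{B}. We now show that this difference decides the sample complexity in the nonlinear network.

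\subsection{\init{A} leads to polynomial sample complexity through internal instability}
Let $\mathcal F_R$ be the set of tasks of the form
\[
y(x)=\E_{\omega\sim\mathcal N(0,I_d)}\big[u^\star(\omega)\phi(\omega\cdot x)\big],\qquad \sup|u^\star|\le R\|y\| .
\]
This is the class of Rahimi and Recht \cite{rr}. Taking $u^\star$ constant shows that constants belong to $\mathcal F_6$. Taking $u^\star$ to be the sign of a linear form shows that linear functions belong to $\mathcal F_{3\sqrt d}$.

\begin{thm}\label{thm:A}
Consider \eqref{eq:net} with \init{A} and any rank $r\ge1$. Let $y\in\mathcal F_R$, $\varepsilon\in(0,1/2]$ and $N\ge CR^4\varepsilon^{-2-2\Lambda}$. There are $T\le CR^2\varepsilon^{-1-\Lambda}$ and $\bar\eta_1\ge\bar\eta>0$, depending on the task only through $R$ and $\|y\|$, with the following property. Run Adam on both factors, first for one step on a single example with learning rate $\bar\eta_1n^{-3/4}$, and then on the full batch with learning rate $\bar\eta n^{-3/4}$. Then:
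\begin{itemize}
\item \underline{Generalization}: $\limsup_{n}\E\,\Risk\le\varepsilon\|y\|^2$.
\item \underline{Stability}: the run is stable.
\item \underline{Internal instability}: $\E|Z_A^T(x)|^2=\Theta(n^{1/2})$.
\end{itemize}
Moreover, with \init{A} and any learning rates that are $o(n^{-3/4})$, we have $D_T(x)\to0$ in probability.
\end{thm}

The first step writes the signs of the readout into $B$. After that, the learned part of $Z_A$ exceeds the random part by a factor $n^{1/4}$, so the initialization drops out of the predictions.

In the experiments of \cite{hgy} on the ReLU network, the tuned learning rate for \init{A} lies strictly between $n^{-1}$ and $n^{-1/2}$. This was read as a compromise between feature learning and internal stability. The exponent $3/4$ lies in that range and involves no compromise: it is the scale at which the output starts to move. We do not claim that it is the optimal exponent.

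\subsection{\init{B} leads to the curse of dimensionality}
\begin{thm}\label{thm:B}
Consider \eqref{eq:net} with \init{B} and any task $y$. Run Adam for any number $T$ of steps, with any batches and any schedules such that $\eta_t^A=O(n^{-1})$ and $\eta^B_t=o(n^{-1/2})$. Put
\[
\epsilon_N=\min\Big\{\frac{\tau^2}{r\sqrt m},\ \frac1{m^{3/2}}\Big\}.
\]
Then, for a fresh input $x$,
\[
\liminf_n\Prob\big((D_T(x)-y(x))^2>c\,\epsilon_N\big)\ge\frac p8,
\qquad\text{and hence}\qquad \liminf_n\E\,\Risk\ge \frac{c\,p\,\epsilon_N}{8} .
\]
Moreover, every stable run with a common nonincreasing learning rate satisfies the hypothesis on the schedules.
\end{thm}

The bound depends neither on $T$ nor on the constants in the learning rates. It also covers LoRA$+$ started from \init{B} with $\eta^A=O(n^{-1})$ and any ratio $\eta^B/\eta^A=o(\sqrt n)$.

Theorem \ref{thm:B} does not follow from Theorem \ref{thm:trade}, because $B_0Z_A$ moves every preactivation by order one and the network does not linearize. We show instead that the output converges to $\D(x,a(x))$, where $\D$ is a Gaussian field and $a$ is the limit of $Z_A$. Training explores only the slices $\D(x_i,\cdot)$. At a new input, a small $a(x)$ leaves the output almost unchanged, while a larger one excites high-degree components of $\D$ that these slices do not determine.

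The obstruction persists when optimization succeeds.

\begin{prop}\label{prop:fit}
Fix $d,r,N$ and $\delta>0$, and let $y\equiv\tau$ with $\tau$ small enough. There are $T$ and a constant learning rate $\Theta(n^{-1})$ such that, for large $n$, full-batch Adam from \init{B} has training loss at most $\delta\tau^2$ with probability at least $1-\delta$.
\end{prop}

By Theorem \ref{thm:B}, the squared test error of the same run exceeds $c\tau^2/(r\sqrt m)$ with limiting probability at least $1/8$, however small $\delta$ is.

The next result shows that \init{A} loses its advantage when it is kept internally stable.

\begin{prop}\label{prop:stableA}
Consider \eqref{eq:net} with \init{A}, any task, and Adam with $\eta^A_t=O(n^{-1})$ and $\eta^B_t=O(n^{-1/2})$. Suppose that $\E|Z_A^T(x)|^2\le\Gamma\,\E|Z_A^0(x)|^2$ for all $n$, where $x$ is a fresh input. Then
\[
\liminf_n\E\,\Risk\ \ge\ \frac{c\,p^2\tau^2}{r\,\Gamma\,m^{3/2}} .
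\]
\end{prop}

\paragraph{Conclusions from Sections 3.3 and 3.4.}
Let $N_A(\varepsilon)$ and $N_B(\varepsilon)$ be the least sample sizes for which some stable Adam run achieves $\limsup_n\E\,\Risk\le\varepsilon$, from \init{A} and \init{B} respectively. In both cases the number of steps, the batches and the common nonincreasing schedule are tuned freely.

\begin{cor}\label{cor}
For the task $y\equiv1$ and $\varepsilon\le1/2$,
\[
N_A(\varepsilon)\le C\varepsilon^{-2-2\Lambda},\qquad
N_B(\varepsilon)\ge\tfrac1{32}\exp\big(\min\{d-1,\ c\,(r\varepsilon)^{-2/3}\}\big).
\]
In particular, at accuracy $\varepsilon=c\,r^{-1}d^{-3/2}$, \init{A} needs $\mathrm{poly}(r,d)$ examples and \init{B} needs at least $e^{d-1}/32$.
\end{cor}

\section{Conclusion and Limitations}
The choice of which LoRA factor starts at zero can separate polynomial from exponential sample complexity, with the same model and the same optimizer. \init{A} wins because its internal features can outgrow their random initial values. Methods that prevent this growth pay for it in test loss. If large activations are a numerical concern, our results favor reducing the random part, as in \cite{liao,stable}, over limiting the learned part.

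The results have several limitations. Theorem \ref{thm:trade} holds at finite width, but it uses the linearized model and is informative only when the training features do not span the layer. The other results concern one architecture with random frozen weights, and take $n\to\infty$ before $N$ or $T$. Theorem \ref{thm:B} does not cover unstable runs or horizons that grow with width. Theorem \ref{thm:A} uses a particular two-level schedule, a first batch of size one and a positive slope $\kappa$. We do not know whether a constant learning rate suffices. We do not claim that the exponents are sharp, and we report no experiments.

\appendix
\section{Theory and Proofs}\label{app}

\subsection{Adam on least squares}
On $\R^P$ put $\langle u,v\rangle=P^{-1}\sum_ju_jv_j$ and $\|v\|_*=P^{-1}\|v\|_1$. Let $R\ge1$. For $i\in[N]$, let $\|\psi_i\|_*\le1$ and $|y_i|\le R$. Define
\[
\mathcal L(u)=\frac1{2N}\sum_i(\langle u,\psi_i\rangle-y_i)^2,\qquad
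g(u)=\frac1N\sum_i(\langle u,\psi_i\rangle-y_i)\psi_i .
\]

\begin{lemma}\label{lem:adam}
Let $0<\lambda\le1/2$ and $M=R+\Lambda\lambda T$. Suppose that some $u^\star$ with $\|u^\star\|_\infty\le R$ satisfies $|\langle u^\star,\psi_i\rangle-y_i|\le\lambda$ for all $i$. Let $u_0=0$ and $u_t=u_{t-1}-\lambda U_t(\tilde g_1,\dots,\tilde g_t)$ entrywise. Assume $\|\tilde g_t-g(u_{t-1})\|_*\le\lambda$ for all $t\le T$, except that $\tilde g_1=0$ is also allowed. Then
\[
\mathcal L(u_T)\le\mathcal L(0)\,(R/M)^{2/\Lambda}+C\lambda M .
\]
\end{lemma}

\begin{proof}
First take a scalar history and a number $g$, and put $E=\sum_{s\le t}\beta_2^{(t-s)/2}|\tilde g_s-g|$. The weights $p_{t,s}(\beta)$ sum to one and are at most $\beta^{t-s}$. So the numerator of $U_t$ is within $E$ of $g$, and the denominator is within $E$ of $|g|$. If $|g|>E$, then
\[
gU_t\ge|g|\,\frac{|g|-E}{|g|+E}\ge|g|-2E .
\]
Otherwise $gU_t\ge-\Lambda|g|\ge|g|-2\Lambda E$. In both cases $gU_t\ge|g|-2\Lambda E$.

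Put $g_t=g(u_{t-1})$ and $M_t=R+\Lambda\lambda t$. Since $\|g(u)-g(u')\|_*\le\|u-u'\|_\infty$ and $\|g(0)\|_*\le R$,
\[
\|\tilde g_s-g_t\|_*\le\lambda+\Lambda\lambda(t-s)+R\,\mathbf 1_{s=1}.
\]
Averaging the scalar inequality over coordinates gives
\[
\langle g_t,U_t\rangle\ge\|g_t\|_*-C\lambda-CR\beta_2^{(t-1)/2}.
\]
The residuals at $u_{t-1}$ are at most $M_{t-1}$ in absolute value, and so is $\|u_{t-1}-u^\star\|_\infty$. Hence
\[
M_{t-1}\|g_t\|_*\ge\langle g_t,u_{t-1}-u^\star\rangle\ge2\mathcal L(u_{t-1})-\lambda M_{t-1}.
\]
Using $\mathcal L(u+v)\le\mathcal L(u)+\langle g(u),v\rangle+\frac12\|v\|_\infty^2$, we obtain
\[
\mathcal L(u_t)\le\Big(1-\frac{2\lambda}{M_{t-1}}\Big)\mathcal L(u_{t-1})+C\lambda^2+C\lambda R\beta_2^{(t-1)/2}.
\]
Iterate this, and use $\sum_{t\le T}\lambda/M_{t-1}\ge\Lambda^{-1}\log(M/R)$.
\end{proof}

\subsection{The wide network}\label{app:wide}
Condition on the training inputs and on a test input $x_0=x$. Almost surely no two of them are parallel. Let $K(x,x')=\E\,\phi(\omega\cdot x)\phi(\omega\cdot x')$ and $q=K(x,x)\le1$. The functions $\omega\mapsto\phi(\omega\cdot x_i)$ have kinks on distinct hyperplanes, so they are linearly independent. Thus $\mathbf K=(K(x_i,x_{i'}))_{0\le i,i'\le N}$ is positive definite. The matrix $\mathbf K_n=(z(x_i)\cdot z(x_{i'})/n)_{i,i'}$ converges to $\mathbf K$ in probability.

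Let $\omega_j$ be the rows of $W_{in}$. Let $b_j\sim\mathcal N(0,I_r/r)$ be the rows of $B_0$ under \init{B}; they play no role under \init{A}. Without changing the joint law, we may write $(W_hz(x_i))_j=(\mathbf K_n^{1/2}\xi_j)_i$ with independent $\xi_j\sim\mathcal N(0,I_{N+1})$. Then
\begin{equation}\label{eq:rep}
h_j(x_i)+b_j\cdot a=v_j\cdot\vartheta,\qquad v_j=(\omega_j,\xi_j,b_j),\qquad
\vartheta=\big(x_i,(\mathbf K_n^{1/2})_{i,\cdot},a\big),
\end{equation}
and the pairs $(w_j,v_j)$ are i.i.d.

Let $\vartheta$ range over a compact set not containing $0$, let $u\ge0$, and fix a square-integrable $F(w,b)$. The three families
\begin{equation}\label{eq:classes}
w\,\phi(v\cdot\vartheta),\qquad F(w,b)\,\phi'(v\cdot\vartheta),\qquad F(w,b)\,\mathbf 1\{|v\cdot\vartheta|\le u\}
\end{equation}
are VC-subgraph classes with square-integrable envelopes, and they are $L^2$-continuous in their parameters. Hence they are Donsker classes \cite[Sections 2.5 and 2.6]{vw}. That is, their centered sums, divided by $\sqrt n$, converge in law in the supremum norm to Gaussian processes with $L^2$-continuous paths. In particular they obey uniform laws of large numbers.

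\subsection{Proof of Theorem \ref{thm:trade}}
Let $\mathcal G$ be generated by the optimizer's own randomness and the initial internal features $I_l^0(x_i)$, for all $l$ and $i\in[N]$. The output at $x_i$ and its gradients are functions of the vectors $A_lz_l(x_i)$ and $B_l^\top J_l(x_i)$. By induction on $t$, these vectors and all weight increments are $\mathcal G$-measurable.

Let $\sigma_l^2$ be the variance of the entries of the random factor, and put $s_l^2=\sigma_l^2\nu_l(x)|v_l(x)|^2$. Split $v_l(x)$ into its projection on the span of the training features and the orthogonal remainder. This gives
\[
I_l^T(x)=\mu_l+s_l\zeta_l ,
\]
where the $\mu_l$ are $\mathcal G$-measurable and the $\zeta_l\sim\mathcal N(0,I_r)$ are independent of each other and of $\mathcal G$.

The factor that started at zero is $\mathcal G$-measurable. So $D_T(x)=\sum_lc_l\cdot I_l^T(x)$ with $\mathcal G$-measurable vectors $c_l$, and
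\[
e:=\E[(D_T(x)-y(x))^2\mid\mathcal G]=\Big(y(x)-\sum_lc_l\cdot\mu_l\Big)^2+\sum_ls_l^2|c_l|^2 .
\]
By Cauchy--Schwarz,
\[
y(x)^2\le e\,\Big(1+\sum_l\frac{|\mu_l|^2}{s_l^2}\Big)\le e\sum_l\frac{\E[|I_l^T(x)|^2\mid\mathcal G]}{s_l^2}.
\]
Divide by the sum and apply Jensen's inequality:
\begin{equation}\label{eq:trade}
\E(D_T(x)-y(x))^2\ \ge\ \frac{y(x)^2}{\sum_l\E|I_l^T(x)|^2/s_l^2}.
\end{equation}
Since $\E|I_l^0(x)|^2=r\sigma_l^2|v_l(x)|^2$, this is the first claim. For the second, a subspace of dimension at most $N$ captures at most the top $N$ eigenvalues, so $\E_x\nu(x)\ge\sum_{j>N}\lambda_j$. This last step is classical in optimal design \cite{mw}. \qed

\subsection{Proof of Theorem \ref{thm:A}}
Dividing $w$ and $y$ by $\|y\|$ multiplies the loss by a constant and leaves Adam unchanged. The variance of $w$ plays no role below, so we may assume $\|y\|=1$. Then $R\ge1$ and $|y|\le R$. It suffices to prove the bound with $C\varepsilon$ in place of $\varepsilon$. Set
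\[
M_*=R\varepsilon^{-\Lambda/2},\quad \lambda=\frac{\varepsilon}{M_*},\quad
T=\Big\lceil\frac{M_*}{\Lambda\lambda}\Big\rceil,\quad M=R+\Lambda\lambda T,\quad \theta=\frac{\lambda}{10M}.
\]
Then $M_*\le M\le CM_*$. Put $\mu=\frac{1+\kappa}2\E|w_1|$, and define $\bar\eta_1,\bar\eta$ by
\[
r\mu\bar\eta_1\bar\eta=\lambda,\qquad \Lambda T\bar\eta=\theta\bar\eta_1 .
\]
Write $\eta_1=\bar\eta_1n^{-3/4}$. The symbol $1\pm\theta$ denotes a number in $[1-\theta,1+\theta]$, which may differ between occurrences.

\paragraph{Step 1: the first update.}
The gradient of $A$ vanishes. The gradient of $B_{jk}$ is
\[
-y_1n^{-1/2}w_j\,\phi'(h_j(x_1))\,(A_0z(x_1))_k .
\]
Put $\chi_k=\sign(y_1(A_0z(x_1))_k)$, which is $\pm1$ almost surely. Because $\phi'>0$, the first step gives $(B_1)_{jk}=\eta_1\chi_k\sign(w_j)$. All later steps together move each entry by at most $\theta\eta_1$. Thus
\begin{equation}\label{eq:B}
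(B_t)_{jk}=\eta_1\chi_k\sign(w_j)(1\pm\theta),\qquad1\le t\le T .
\end{equation}

\paragraph{Step 2: sizes of the features.}
For any schedule with largest learning rate $\eta$,
\begin{equation}\label{eq:crude}
\|Z_A^t\|_1\le\|A_0z\|_1+r\Lambda T\eta\|z\|_1,\qquad
\|Z_B^t\|_\infty\le\Lambda T\eta\|Z_A^t\|_1,\qquad
|D_t|\le\frac{\|w\|_1}{\sqrt n}\|Z^t_B\|_\infty .
\end{equation}
So $D_T=O_P(\sqrt n\,\eta(1+n\eta))$, which proves the last claim of the theorem. For our schedule, \eqref{eq:crude} gives $Z_A^t=O(n^{1/4})$, $\|Z_B^t\|_\infty=O(n^{-1/2})$ and $D_t=O(1)$, with all moments. In particular the run is stable.

\paragraph{Step 3: reduction to least squares.}
By the uniform laws of large numbers for \eqref{eq:classes},
\[
\frac1n\sum_j|w_j|\phi'(h_j(x_i))\to\mu,\qquad \frac1n\sum_j|w_j|\mathbf 1\{|h_j(x_i)|\le n^{-1/4}\}\to0
\]
in probability. Combine this with \eqref{eq:B} and Step 2. With probability tending to one, for all $0\le i\le N$, $1\le t\le T$, $k\in[r]$ and $s\in[0,1]$,
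\begin{equation}\label{eq:back}
\frac1{\sqrt n}\sum_jw_j\,\phi'\big(h_j(x_i)+sZ^t_B(x_i)_j\big)(B_t)_{jk}=\sqrt n\,\eta_1\mu\chi_k(1\pm2\theta).
\end{equation}
On $\R^{r\times n}$ define
\[
\psi(x)_{kj}=z_j(x),\qquad (u_t)_{kj}=rn^{3/2}\eta_1\mu\chi_k(A_t-A_0)_{kj},\qquad u^\star_{kj}=u^\star(\omega_j).
\]
Then $\|u_t\|_\infty\le\Lambda\lambda T$. With probability tending to one, $\|\psi(x_i)\|_*\le1$ and $|\langle u^\star,\psi(x_i)\rangle-y_i|\le\lambda$, by the law of large numbers.

Multiply \eqref{eq:back} by $Z_A^t(x_i)_k$, sum over $k$ and integrate over $s$. The left side becomes $D_t(x_i)$, so
\begin{equation}\label{eq:close}
|D_t(x_i)-\langle u_t,\psi(x_i)\rangle|\le2\theta M+2\sqrt n\,\eta_1\mu\|A_0z(x_i)\|_1\le3\theta M
\end{equation}
with probability tending to one. Here the term containing $A_0$ is $O_P(n^{-1/4})$.

By \eqref{eq:back} with $s=1$, the gradient of $A_{kj}$ at a step $t\ge2$ is $\sqrt n\,\eta_1\mu\chi_k(\tilde g_t)_{kj}$, where
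\[
(\tilde g_t)_{kj}=\frac1N\sum_i(D_{t-1}(x_i)-y_i)(1\pm2\theta)z_j(x_i).
\]
Therefore $\|\tilde g_t-g(u_{t-1})\|_*\le3\theta M(1+2\theta)+2\theta M\le\lambda$. The map $U_t$ is odd and invariant under positive scaling, so $u_t=u_{t-1}-\lambda U_t(\tilde g_1,\dots,\tilde g_t)$ with $\tilde g_1=0$. Lemma \ref{lem:adam} gives
\begin{equation}\label{eq:train}
\mathcal L(u_T)\le\varepsilon\mathcal L(0)+C\varepsilon
\end{equation}
with probability tending to one.

\paragraph{Step 4: test loss.}
Condition on $W_{in}$, whose operator norm is at most $2\sqrt n$ with probability tending to one. Then $|z(x)|\le2\sqrt n$ for all $x$. The linear class $\{\langle u,\psi(\cdot)\rangle:\|u\|_\infty\le M\}$ is therefore bounded by $2M$ and has Rademacher complexity at most $2M/\sqrt N$. The squared error is $6M$-Lipschitz on its range. By symmetrization and contraction \cite{lt}, the expected supremum over this class of the test squared error minus the training squared error is at most $CM^2/\sqrt N$. This is at most $C\varepsilon$ by the assumption on $N$.

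Now combine this with \eqref{eq:train}, with $\E\mathcal L(0)=1/2$, and with \eqref{eq:close} at the test input. The exceptional events contribute $o(1)$ by the moment bounds of Step 2. We get $\limsup_n\E\,\Risk\le C\varepsilon$.

Finally, \eqref{eq:back} gives $|D_T(x)|\le2\mu\bar\eta_1n^{-1/4}\|Z_A^T(x)\|_1$ with probability tending to one. A limiting test loss of at most $1/2$ keeps $\E D_T(x)^2$ away from zero. With the moment bounds of Step 2, this yields $\E|Z_A^T(x)|^2=\Theta(n^{1/2})$. \qed

\subsection{The large width limit with \init{B}}
We keep the conditioning of Section \ref{app:wide}. For $a\in\R^r$ and $0\le i\le N$, put
\begin{align*}
\D_n(x_i,a)&=n^{-1/2}\sum_jw_j\big[\phi(h_j(x_i)+b_j\cdot a)-\phi(h_j(x_i))\big],\\
\D'_n(x_i,a)&=n^{-1/2}\sum_jw_j\,\phi'(h_j(x_i)+b_j\cdot a)\,b_j .
\end{align*}
When $B=B_0$, these are the output change and its gradient with respect to $Z_A$, at $Z_A=a$.

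Let $(h(x_i))_i$ now denote a centered Gaussian vector with covariance $x_i\cdot x_{i'}+K(x_i,x_{i'})$, independent of $b\sim\mathcal N(0,I_r/r)$. Let $\mathcal W$ be the centered Gaussian process on $L^2(h,b)$ with covariance $\E[\mathcal W(F)\mathcal W(F')]=\E[FF']$. Define
\[
\D(x_i,a)=\mathcal W\big(\phi(h(x_i)+b\cdot a)-\phi(h(x_i))\big),\qquad
\D'(x_i,a)=\mathcal W\big(\phi'(h(x_i)+b\cdot a)\,b\big).
\]
Let $V$ be the closed span of all square-integrable functions of the form $F(h(x_i),b)$ with $1\le i\le N$. Let $\mathcal G=\sigma(\mathcal W(F):F\in V)$. The fields at the training inputs are $\mathcal G$-measurable.

\begin{lemma}\label{lem:field}
The fields $(\D_n,\D_n')$ converge jointly in law, uniformly on compact sets of $a$, to continuous versions of $(\D,\D')$. If $\delta_n=o(n^{-1/2})$, replacing $B_0$ by a matrix $B$ with $\|B-B_0\|_\infty\le\delta_n$ changes them by $o_P(1)$, uniformly over such $B$ and on compact sets of $a$.
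\end{lemma}

\begin{proof}
By \eqref{eq:rep}, the fields are built from empirical processes of the first two classes in \eqref{eq:classes}, which are centered because of the factor $w$. The first claim follows from the Donsker property and $\mathbf K_n\to\mathbf K$.

For $\|a\|_1\le\rho$, the change in $\D_n$ is at most $\rho\delta_n\|w\|_1/\sqrt n=o_P(1)$. The change in coordinate $k$ of $\D'_n$ is at most
\[
\frac{\delta_n\|w\|_1}{\sqrt n}+\frac1{\sqrt n}\sum_j|w_jb_{jk}|\,\mathbf 1\{|v_j\cdot\vartheta|\le\rho\delta_n\}.
\]
For deterministic $\vartheta$, the last term has mean $O(\sqrt n\delta_n)=o(1)$ uniformly, since $\omega\cdot x_i$ is standard normal and independent of $(w,\xi,b)$. Its centered part is uniformly $o_P(1)$, because the third class in \eqref{eq:classes} is Donsker and these members tend to zero in $L^2$.
\end{proof}

\begin{lemma}\label{lem:limit}
Suppose $n\eta^A_t\to\bar\eta_t<\infty$ and $\eta_t^B=o(n^{-1/2})$ for each $t\le T$. Then $D_T(x)$ converges in law to $\D(x,a)$ for a $\mathcal G$-measurable vector $a$.
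\end{lemma}

\begin{proof}
The gradient of $A_{kj}$ at step $t$ is $G(c^t_{\cdot k},\omega_j)$, where $G(c,\omega)=\sum_{i=1}^Nc_i\phi(\omega\cdot x_i)$. We have $\|B_t-B_0\|_\infty=o(n^{-1/2})$ and $Z_A^t=O_P(1)$. So by Lemma \ref{lem:field}, the coefficients are
\begin{equation}\label{eq:c}
c_i^t=\frac{\mathbf 1\{i\in S_t\}}{|S_t|}\Big(\D_n\big(x_i,Z_A^{t-1}(x_i)\big)-y_i\Big)\,\D'_n\big(x_i,Z_A^{t-1}(x_i)\big)+o_P(1).
\end{equation}
With $\mathbf c=(c^1,\dots,c^t)$, we have $Z_A^t=\Psi^n_t(\mathbf c)$, where
\[
\Psi_t^n(\mathbf c)_{ik}=-\sum_{s\le t}n\eta_s^A\cdot\frac1n\sum_j
U_s\big(G(c^1_{\cdot k},\omega_j),\dots,G(c^s_{\cdot k},\omega_j)\big)\,\phi(\omega_j\cdot x_i),\qquad 0\le i\le N.
\]
Define the deterministic map $\Psi_t$ by replacing $n\eta^A_s$ with $\bar\eta_s$ and the average with $\E_\omega$.

Call $\mathbf c$ \emph{regular} if, for each $k$, $G(c^1_{\cdot k},\omega)\ne0$ for almost every $\omega$. Each $U_s$ is bounded, and it is continuous wherever its first argument is nonzero. By dominated convergence, a regular point has open neighborhoods on which the oscillation of the summand has arbitrarily small expectation. Thus $\Psi_t$ is continuous there. Also, by the law of large numbers, for each $\delta>0$ a regular point has an open neighborhood on which $\sup|\Psi^n_t-\Psi_t|\le\delta$ with probability tending to one.

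Suppose that random points $\mathbf c_n$ converge in law to an almost surely regular limit. Finitely many of these neighborhoods contain the limit with probability above $1-\delta$. By the portmanteau theorem the same holds for $\mathbf c_n$ when $n$ is large. Hence
\begin{equation}\label{eq:psi}
\Psi^n_t(\mathbf c_n)-\Psi_t(\mathbf c_n)=o_P(1).
\end{equation}

We check that the limit is regular. At the first step it is $c^1_i=-y_i\D'(x_i,0)/|S_1|$ for $i\in S_1$. The vector $(h(x_i))_i$ is nondegenerate, so all its sign patterns occur and the variables $\phi'(h(x_i))$ are linearly independent. Hence $(c^1_{ik})_{i\in S_1}$ is a nondegenerate Gaussian vector for each $k$. For almost every $\omega$, all $\phi(\omega\cdot x_i)$ are nonzero, and so $G(c^1_{\cdot k},\omega)\neq0$ almost surely. Fubini's theorem gives regularity.

Now induct on $t$, using \eqref{eq:c}, \eqref{eq:psi} and the continuous mapping theorem. The variables $c^t$ and $Z_A^t$ converge in law, jointly with the fields. Their limits solve the same recursion with $(\D,\D',\Psi_t)$. That recursion reads the fields only at training inputs, so the limit $a$ of $Z^T_A(x)$ is $\mathcal G$-measurable. Lemma \ref{lem:field} at the test input finishes the proof.
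\end{proof}

\subsection{Proof of Theorem \ref{thm:B}}
Let $e(x)$ be unit vectors in a Hilbert space, and put $\varrho(x,x')=\langle e(x),e(x')\rangle$. Define
\[
\pi_\ell(x)=\dist^2\big(e(x)^{\otimes\ell},\ \spn\{e(x_i)^{\otimes\ell}:i\in[N]\}\big)\in[0,1].
\]

\begin{lemma}\label{lem:pi}
The sequence $\pi_\ell(x)$ is nondecreasing in $\ell$. If $|\varrho(x,x')|\le(1+|x\cdot x'|)/2$ for all $x,x'$, then for every training set $\Prob_x(\pi_m(x)<1/2)\le p/2$, with $m$ as in \eqref{eq:m}.
\end{lemma}

\begin{proof}
Contracting one tensor index with $e(x)$ has norm one. It maps $e(x)^{\otimes(\ell+1)}$ to $e(x)^{\otimes\ell}$, and it maps the span of degree $\ell+1$ into the span of degree $\ell$. This proves monotonicity.

Let $\Pi$ be the projection on the span of degree $m$, and let $\Sigma$ be the second moment operator of $e(x)^{\otimes m}$. Then
\[
\E_x(1-\pi_m(x))=\operatorname{tr}(\Pi\Sigma)\le\sqrt N\,\|\Sigma\|_{HS}=\big(N\,\E_{x,x'}\varrho(x,x')^{2m}\big)^{1/2}.
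\]
Put $\delta=\tilde N^{-1/(d-1)}$. A spherical cap of angular radius $\alpha\le\pi/2$ has measure at most $\frac12\sin^{d-1}\alpha$. So $x'$ is within distance $\delta$ of $x$ or $-x$ with probability at most $\delta^{d-1}$. Otherwise $|x\cdot x'|\le1-\delta^2/2$, and $|\varrho|\le1-\delta^2/4$. Therefore
\[
\E\varrho^{2m}\le\delta^{d-1}+\exp(-m\delta^2/2)\le2/\tilde N .
\]
This gives $\E_x(1-\pi_m)\le p/4$, and Markov's inequality concludes.
\end{proof}

We apply the lemma to the correlation of $h$, which is $\varrho=(x\cdot x'+K(x,x'))/(1+q)$. The hypothesis holds because $|K|\le q\le1$.

\begin{lemma}\label{lem:var}
For every $\mathcal G$-measurable $a$, the variable $\D(x,a)$ is Gaussian given $\mathcal G$, with variance at least
\[
c\,\pi_m(x)\min\Big\{\frac{|a|^2}{r\sqrt m},\ \frac1{m^{3/2}}\Big\}.
\]
\end{lemma}

\begin{proof}
Put $\Delta_a=\phi(h(x)+b\cdot a)-\phi(h(x))$, and split it along $V$ and $V^\perp$. Both parts are Lipschitz in $a$ in $L^2$, so their images under $\mathcal W$ have continuous versions. The first image is $\mathcal G$-measurable and the second is independent of $\mathcal G$. It therefore suffices to bound $\dist^2(\Delta_a,V)$ for deterministic $a\ne0$.

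Let $H_\ell$ be the orthonormal Hermite polynomials. Put $\sigma^2=1+q\in[1,2]$, $\hat h=h/\sigma$ and $s=|a|/(\sigma\sqrt r)$. Then $b\cdot a=\sigma s\zeta$ with $\zeta$ standard normal, and we can expand
\[
\Delta_a/\sigma=\phi(\hat h(x)+s\zeta)-\phi(\hat h(x))=\sum_\ell H_\ell(\hat h(x))F_\ell(\zeta).
\]
Recall that $\E H_\ell(\hat h(x))H_{\ell'}(\hat h(x'))=\mathbf 1_{\ell=\ell'}\varrho(x,x')^\ell$. So $V$ is the orthogonal sum over $\ell$ of the spaces $\spn\{H_\ell(\hat h(x_i)):i\in[N]\}\otimes L^2(b)$. By Lemma \ref{lem:pi},
\[
\dist^2(\Delta_a,V)=\sigma^2\sum_\ell\pi_\ell(x)\,\E F_\ell^2\ \ge\ \pi_m(x)\sum_{\ell=m}^{2m}\E F_\ell^2 .
\]

For even $\ell\ge2$, the Hermite coefficients of $\phi$ satisfy
\begin{equation}\label{eq:herm}
\hat\phi_\ell^{\,2}=\frac{(1-\kappa)^2}{2\pi}\,\frac{((\ell-3)!!)^2}{\ell!}\ \ge\ c\,\ell^{-5/2}.
\end{equation}
By the homogeneity of $\phi$ and the Hermite addition formula, the coefficient of $H_\ell(\hat h)H_{\ell'}(\zeta)$ in $\phi(\hat h+s\zeta)$ is
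\[
\hat\phi_{\ell+\ell'}\binom{\ell+\ell'}{\ell}^{1/2}s^{\ell'}(1+s^2)^{(1-\ell-\ell')/2}.
\]
Keeping only $\ell'=0$ and $\ell'=1$ gives
\[
\E F_\ell^2\ \ge\ \hat\phi_\ell^{\,2}\big(1-(1+s^2)^{(1-\ell)/2}\big)^2+(\ell+1)\hat\phi_{\ell+1}^{\,2}\,s^2(1+s^2)^{-\ell}.
\]
If $s^2\le1/m$, then $(1+s^2)^{-\ell}\ge\exp(-2)$ for $\ell\le2m$, and the odd $\ell\in[m,2m]$ contribute at least $cs^2m^{-1/2}$. If $s^2>1/m$, then $(1+s^2)^{\ell-1}\ge3/2$ for $\ell\ge m\ge2$, and the even $\ell\in[m,2m]$ contribute at least $cm^{-3/2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:B}]
Pass to a subsequence that realizes the lower limit and along which every $n\eta_t^A$ converges. Fix the training inputs. By Lemma \ref{lem:pi}, the set of $x$ with $|y(x)|\ge\tau$ and $\pi_m(x)\ge1/2$ has measure at least $p/2$. Fix such an $x$, and let $a$ be as in Lemma \ref{lem:limit}.

We have $\D(x,0)=0$ and $\E(\D(x,a')-\D(x,a''))^2\le|a'-a''|^2/r$. The Sudakov--Fernique inequality \cite{lt}, applied to $\D$ and $-\D$ against the linear process $b\cdot a'$, gives
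\[
\E\sup_{|a'|\le\tau/16}|\D(x,a')|\le\frac{\tau}{8}\,\E|b|\le\frac\tau8 .
\]
So this supremum exceeds $\tau/2$ with probability at most $1/4$. There are two cases.
\begin{itemize}
\item If $\Prob(|a|\le\tau/16)\ge1/2$, then $|\D(x,a)-y(x)|\ge\tau/2$ with probability at least $1/4$.
\item Otherwise, by Lemma \ref{lem:var}, the conditional variance is at least $c\,\epsilon_N$ with probability at least $1/2$. A Gaussian variable is more than half a standard deviation away from any given number with probability at least $1/2$.
\end{itemize}
In both cases $(\D(x,a)-y(x))^2>c\,\epsilon_N$ with probability at least $1/4$, after decreasing $c$. Lemma \ref{lem:limit}, the portmanteau theorem and Fatou's lemma give the bound $p/8$.

It remains to treat a stable run with a common nonincreasing learning rate. The vectors $Z_A^1(x_i)/(n\eta_1)$ do not depend on $\eta_1$. By the proof of Lemma \ref{lem:limit}, they converge in law to vectors $a_i$ with
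\[
\sum_ic^1_{ik}a_{ik}=-\E_\omega|G(c^1_{\cdot k},\omega)|<0\quad\text{almost surely}.
\]
So the $a_i$ are not all zero. Also $B_1=B_0$ and $B_0^\top B_0/n\to I_r/r$. Hence $\max_i|Z_B^1(x_i)|/\sqrt n$ has exact order $n\eta_1$ in probability, and stability forces $\eta_t\le\eta_1=O(n^{-1})$.
\end{proof}

\subsection{Proofs of the remaining statements}
\begin{proof}[Proof of Proposition \ref{prop:fit}]
Put $e_i=\D'_n(x_i,0)\in\R^r$. The functions $\phi(\omega\cdot x_i)$ are linearly independent in $L^1$, so there are bounded functions $\varphi_i$ with $\E[\varphi_i(\omega)\phi(\omega\cdot x_{i'})]=\mathbf 1_{i=i'}$. Choose $S\ge1$ such that, for large $n$, with probability at least $1-\delta/2$ we have $\sup|\varphi_i|\le S$ and $S^{-1}\le|e_{ik}|\le S$ for all $i,k$. Set
\[
(\psi_i)_{kj}=\frac{e_{ik}z_j(x_i)}S,\qquad u=\frac{rnS}{\tau}A,\qquad
u^\star_{kj}=S\sum_i\frac{\varphi_i(\omega_j)}{e_{ik}},\qquad R=NS^3 .
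\]
Then $\langle u,\psi_i\rangle=e_i\cdot Z_A(x_i)/\tau$. On the event above, $\|u^\star\|_\infty\le R$ and $\langle u^\star,\psi_i\rangle=1+o_P(1)$. Also $\|z(x_i)\|_1\le n$, and so $\|\psi_i\|_*\le1$, outside an event of vanishing probability.

We apply Lemma \ref{lem:adam} with all labels equal to $1$. Choose $\lambda$ and $T$, independently of $\tau$, so that its bound is at most $\delta/4$. Take $\eta=\tau\lambda/(rnS)$. Then $|Z_A^t(x_i)|\le\tau M$ throughout training.

Fix $\zeta\in(0,1)$. By Lemma \ref{lem:field}, for small $\tau$ and large $n$, the following holds with probability at least $1-\delta/4$. For every $i$ and every $B_t$, the gradient of the output at $x_i$ with respect to $Z_A$ is within $\zeta$ of $e_i$ on the whole ball of radius $\tau M$. Then
\[
|D_t(x_i)/\tau-\langle u_t,\psi_i\rangle|\le\zeta M .
\]
Moreover, the gradient of $A$ at step $t$, divided by $\tau S$, is within $3\zeta M$ of $g(u_{t-1})$ in the norm $\|\cdot\|_*$. If $\zeta$ is small enough, Lemma \ref{lem:adam} applies, and the training loss is at most $\tau^2(\delta/2+\zeta^2M^2)\le\delta\tau^2$.
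\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:stableA}]
Condition on the frozen weights and the inputs. Training the nonlinear network involves $A_0$ only through the vectors $A_0z(x_i)$, $i\in[N]$. So the proof of \eqref{eq:trade} applies to the linearized prediction $\tilde D(x)=J(x)^\top B_TA_Tz(x)$ of the trained weights, with
\[
s(x)^2=n^{-1}\dist^2\big(z(x),\spn\{z(x_i):i\in[N]\}\big).
\]
Remove the conditioning by Cauchy--Schwarz, and use $\E|Z_A^0(x)|^2=rq\le r$. This gives
\[
r\Gamma\cdot\E(\tilde D(x)-y(x))^2\ \ge\ \big(\E\,|y(x)|\,s(x)\big)^2 .
\]
The quantity $s(x)^2$ is a Schur complement of $\mathbf K_n$, so it converges in probability to that of $\mathbf K$. Expand in Hermite polynomials, now with $\varrho(x,x')=x\cdot x'$. By \eqref{eq:herm} and Lemma \ref{lem:pi}, the limit is at least
\[
\sum_\ell\hat\phi_\ell^{\,2}\pi_\ell(x)\ge c\,\pi_m(x)\,m^{-3/2}.
\]
Lemma \ref{lem:pi} and Fatou's lemma then give $\liminf_n\E|y(x)|s(x)\ge c\,p\,\tau\,m^{-3/4}$.

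Finally, as in \eqref{eq:crude}, $\|Z_B^T(x)\|_\infty=O(n^{-1/2})$ with all moments. Only neurons that cross the kink contribute to $D_T-\tilde D$, so
\[
|D_T(x)-\tilde D(x)|\le\sqrt n\,\|Z^T_B\|_\infty\cdot\frac1n\sum_j|w_j|\,\mathbf 1\{|h_j(x)|\le\|Z^T_B\|_\infty\}.
\]
The right side tends to zero in probability and has bounded moments. It therefore tends to zero in $L^2$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
The bound on $N_A$ is Theorem \ref{thm:A} with $R=6$. For $N_B$, Theorem \ref{thm:B} with $\tau=p=1$ gives $\varepsilon\ge c\,r^{-1}m^{-3/2}$. If $32N\le e^{d-1}$, then $m\le16\log(32N)$, and hence $\log(32N)\ge c\,(r\varepsilon)^{-2/3}$.
\end{proof}

\end{document}
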